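\documentclass[a4paper,11pt]{article}
\usepackage[top=3.5cm,bottom=3.5cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\hh}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\loss}{\triangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\sffamily\bfseries Smooth Losses on Manifolds are SELF:\\ A Calculus Proof}
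\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The statistical guarantees of manifold structured prediction rest on a theorem of Rudi, Ciliberto, Marconi and Rosasco: a smooth loss becomes a bounded bilinear form after a continuous map of the outputs into a Hilbert space. We prove this theorem from the fundamental theorem of calculus and a partition of unity. The features are indicators of boxes, and the kernel of the bilinear form is a mixed partial derivative of the loss. The proof uses no Sobolev embedding, Fourier series or topological tensor product. It also uses no Riemannian geometry, so it applies to every compact subset of every smooth manifold.
\end{abstract}

\section{Introduction}

When the outputs of a learning problem lie on a manifold, they cannot be combined linearly, and least squares does not apply directly. Ciliberto, Rudi and Rosasco \cite{crr16} showed that the loss can supply the missing linear structure. If the loss is bilinear in some Hilbert space features of its arguments, then ridge regression on those features leads to a consistent estimator. Such a loss is called a structure encoding loss function (SELF). The main result of Rudi, Ciliberto, Marconi and Rosasco \cite[Thm.~1]{rcmr18} is that, under geometric hypotheses on the output set, all smooth losses are SELF.

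Earlier work passes from smoothness to the SELF property in two ways. The first places the loss in a tensor product of Sobolev spaces with reproducing kernels. This is the method of \cite{rcmr18} on manifolds and of Luise, Rudi, Pontil and Ciliberto \cite[Thm.~7]{lrpc18} on the simplex. The second expands the loss in an absolutely convergent Fourier series, and gives the criteria for Euclidean cubes in \cite[Thm.~19]{crr16} and \cite[Sec.~6.3]{crr20}. These criteria are the closest predecessors of our argument, since they already involve a mixed partial derivative of the loss.

Our contribution is the observation that this derivative is itself the kernel of the required operator. The feature map and the operator can therefore be written down, and the SELF identity is checked by one integration. The ingredients are classical. Recovering a function by integrating its mixed derivative over a box underlies the Hlawka--Zaremba identity and the anchored spaces of quasi-Monte Carlo theory (see \cite{dks13}). Indicators of boxes are the usual features of the Brownian sheet covariance, and partitions of unity by squares are a standard localization device. We have not found them used for the present theorem.

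Section~\ref{sec:setting} recalls the learning problem. Section~\ref{sec:theory} gives the complete proof of the main theorem, compares it with the earlier ones, and records its consequences. The appendix concerns only the consequences.

\section{Structured Prediction with Outputs on a Manifold}\label{sec:setting}

Let $\X$ be a Polish space, $\Y$ a compact subset of a manifold $\M$, and $\rho$ a probability distribution on $\X\times\Y$. Given a loss $\loss:\Y\times\Y\to\R$, the risk of a measurable $f:\X\to\Y$ is $\E(f)=\int\loss(f(x),y)\,d\rho(x,y)$. We write $\E^*$ for its infimum. From independent samples $(x_i,y_i)_{i=1}^n$ of $\rho$, a positive definite kernel $k$ on $\X$ and a parameter $\lambda>0$, the method of \cite{crr16,rcmr18} predicts
\begin{equation}\label{eq:estimator}
\widehat f_n(x)\in\argmin_{y\in\Y}\sum_{i=1}^n\alpha_i(x)\,\loss(y,y_i),
\qquad \alpha(x)=(K+n\lambda I)^{-1}K_x,
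\end{equation}
where $K_{ij}=k(x_i,x_j)$ and $(K_x)_i=k(x,x_i)$. Its analysis requires the following property.

\begin{definition}[SELF \cite{crr16,rcmr18}]
A function $h:\Y\times\Y\to\R$ on a compact space $\Y$ is SELF if
\begin{equation}\label{eq:self}
h(y,z)=\scal{\psi(y)}{V\psi(z)}_\hh\qquad\text{for all }y,z\in\Y,
\end{equation}
for some separable Hilbert space $\hh$, continuous map $\psi:\Y\to\hh$ and bounded linear operator $V:\hh\to\hh$.
\end{definition}

For a SELF loss, the conditional risk of predicting $y$ at $x$ is $\scal{\psi(y)}{Vg^*(x)}_\hh$, where $g^*(x)=\int\psi(z)\,d\rho(z|x)$. Replacing $g^*$ by its kernel ridge estimate gives Eq.~\eqref{eq:estimator}.

\section{SELF Representation of Smooth Functions on Manifolds}\label{sec:theory}

Theorem~1 of \cite{rcmr18} says that smooth functions on $\Y\times\Y$ are SELF under two hypotheses. The first is that $\M$ is a complete connected Riemannian manifold without boundary, whose Ricci curvature has a lower bound and whose injectivity radius is positive. The second is that $\Y$ is compact and geodesically convex. We keep only the following part of them.

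\begin{assumption}\label{asm}
$\Y$ is a nonempty compact subset of a smooth $d$-dimensional manifold $\M$ without boundary.
\end{assumption}

We take $d\ge1$, since for $d=0$ the set $\Y$ is finite and $h$ is a matrix. As in \cite[App.~A]{rcmr18}, a function on $\Y\times\Y$ is \emph{smooth} if it is the restriction of a smooth function on $\M\times\M$, which we denote by the same letter. Asking only for an extension to a neighborhood of $\Y\times\Y$ gives the same class, by multiplication with a cutoff.

\begin{theorem}[Smoothness Implies SELF]\label{thm:main}
Under Assumption~\ref{asm}, every smooth $h:\Y\times\Y\to\R$ is SELF. Moreover, $\hh$ and $\psi$ can be chosen independently of $h$, with $\|\psi(y)\|_\hh\le1$ on $\Y$ and with $V$ Hilbert--Schmidt.
\end{theorem}

For $a\in(0,1)^m$, let $B(a)=(0,a_1]\times\dots\times(0,a_m]$, and let $D=\partial_1\cdots\partial_m$. A smooth function with compact support in the open cube vanishes near its faces, so integrating in one variable at a time gives
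\begin{equation}\label{eq:ftc}
\int_{B(a)}DF=F(a)\qquad\text{for all }F\in C_c^\infty\big((0,1)^m\big).
\end{equation}
The proof applies this identity in charts, with $m=2d$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $Q=(0,1)^d$.

\medskip\noindent\textbf{Step 1: Charts.}
Each point of $\Y$ has a chart $\varphi:U\to Q$ onto $Q$ and a bump function $\chi\in C_c^\infty(U)$ that is nonzero at that point. By compactness, finitely many of these, $(U_i,\varphi_i,\chi_i)_{i=1}^N$, satisfy $w=\sum_i\chi_i^2>0$ on $\Y$. Multiply every $\chi_i$ by $\theta\circ w$, where $\theta\in C^\infty(\R)$ and $\theta(x)=x^{-1/2}$ for $x\ge\min_\Y w$. Then $\sum_i\chi_i^2=1$ on $\Y$.

\medskip\noindent\textbf{Step 2: The feature map.}
Let $\hh=L^2(Q)^N$ and $\psi=(\psi_1,\dots,\psi_N)$, where
\[
\psi_i(y)=\chi_i(y)\,\ind_{B(\varphi_i(y))}\quad\text{for }y\in U_i,
\qquad \psi_i(y)=0\quad\text{otherwise}.
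\]
Since $\|\ind_{B(a)}-\ind_{B(b)}\|_{L^2}^2\le\sum_\ell|a_\ell-b_\ell|$, the map $\psi_i$ is continuous on $U_i$. It vanishes outside the compact set $\supp\chi_i\subset U_i$, so it is continuous on $\M$. On $\Y$ we have $\|\psi\|_\hh^2\le\sum_i\chi_i^2=1$.

\medskip\noindent\textbf{Step 3: The operator.}
Define $h_{ij}\in C_c^\infty(Q\times Q)$ and $V:\hh\to\hh$ by
\[
h_{ij}\big(\varphi_i(y),\varphi_j(z)\big)=\chi_i(y)\chi_j(z)\,h(y,z),
\qquad
(Vu)_i(a)=\sum_j\int_Q Dh_{ij}(a,b)\,u_j(b)\,db .
\]
The kernels $Dh_{ij}$ are bounded, so $V$ is a bounded operator, indeed a Hilbert--Schmidt one. Let $y,z\in\Y$. Summing over the pairs $(i,j)$ with $y\in U_i$ and $z\in U_j$, and using Eq.~\eqref{eq:ftc}, we get
\begin{align*}
\scal{\psi(y)}{V\psi(z)}_\hh
&=\sum_{i,j}\chi_i(y)\chi_j(z)\int_{B(\varphi_i(y))\times B(\varphi_j(z))}Dh_{ij}\\
&=\sum_{i,j}\chi_i(y)^2\chi_j(z)^2\,h(y,z)=h(y,z).\qedhere
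\end{align*}
\end{proof}

The same proof works when $h$ is only of class $C^{2d}$. The principal example in \cite{rcmr18} is the squared geodesic distance. We state it under the form of geodesic convexity that is adopted for the proofs of that paper (Assumption~2$'$ there).

\begin{theorem}[Squared Geodesic Distance]\label{thm:geodesic}
Let $\M$ be a complete connected Riemannian manifold. Let $W\subseteq\M$ be an open set, any two points of which are joined by exactly one minimizing geodesic of $\M$. Then $\dist^2$ is SELF on every compact $\Y\subset W$.
\end{theorem}

Given Theorem~\ref{thm:main}, only the smoothness of $\dist^2$ on $W\times W$ is needed. This is known, and Appendix~\ref{app:geodesic} recalls the reason.

\subsection{Comparison with Earlier Proofs}

\noindent\textbf{The original proof.}
The argument of \cite{rcmr18} draws on three substantial theorems. A theorem of Wolter \cite{wolter79}, applied after an analysis of the cut locus, identifies an open geodesically convex set with $\R^d$. A kernel theorem \cite[Thm.~51.6]{treves67} identifies smooth functions of two variables with a completed projective tensor product. The Sobolev embedding theorem on manifolds \cite{hebey00} provides a bounded reproducing kernel. The first accounts for the convexity hypothesis and the third for the hypotheses on curvature and injectivity radius. None of the three is used above.

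\medskip\noindent\textbf{Shorter Sobolev proofs.}
The first two theorems can be avoided by using separate features for the two arguments, in the spirit of \cite{crr20}. After a cutoff, one writes $h(y,z)=\scal{\kappa_y}{h(\cdot,z)}$, where $\kappa_y$ represents evaluation at $y$ in a Sobolev space. However, the existence and continuity of $\kappa_y$ are then quoted from the Sobolev embedding theorem, which contains both the localization and the analysis. Step~2 constructs the feature map directly, and its continuity is a bound on the volume between two boxes.

\medskip\noindent\textbf{Fourier proofs.}
The method of \cite{crr16,crr20} can be carried to a manifold by Step~1, and this is the most elementary alternative we know. One must still integrate by parts to obtain decay of the Fourier coefficients, sum them over $\mathbb Z^{2d}$, and invoke the inversion theorem. One must then distribute the coefficients between the two arguments so that both feature maps are square summable and continuous. Eq.~\eqref{eq:ftc} replaces all of these steps, and every sum in our proof is finite.

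\subsection{Statistical Consequences}

The proof in \cite{rcmr18} yields slightly more than its statement: $h$ extends to an element of $H^s(\M)\otimes H^s(\M)$, where $H^s(\M)$ is the $L^2$ Sobolev space of order $s>d/2$. The generalization bound of that paper is phrased in these terms. Our argument gives this fact too, once Eq.~\eqref{eq:ftc} is replaced by Taylor's formula (Appendix~\ref{app:sobolev}).

\begin{proposition}[Prescribed Features]\label{prop:sobolev}
Under Assumption~\ref{asm}, let $\GG$ be a reproducing kernel Hilbert space on $\M$, and let $\kappa_y\in\GG$ represent evaluation at $y$. Suppose there is an integer $r\ge0$ such that, for each compact subset $S$ of a chart, the $C^r$ functions supported in $S$ are continuously included in $\GG$. Then every smooth $h:\Y\times\Y\to\R$ is the restriction of some $\bar h\in\GG\otimes\GG$. For every such $\bar h$, we have $h(y,z)=\scal{\kappa_y}{V\kappa_z}_\GG$ on $\Y\times\Y$ for an operator $V$ with $\|V\|_\HS=\|\bar h\|_{\GG\otimes\GG}$.
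\end{proposition}

On a Riemannian manifold, the proposition applies to the separable space $\GG=H^s(\M)$ with $s>d/2$ and any integer $r\ge s$. Indeed, the $C^r$ norm dominates the $H^s$ norm on functions supported in $S$. Also, on compact subsets of charts the $H^s$ norm controls a H\"older norm \cite{af03}, so $\kappa_y$ exists and is continuous in $y$. This last fact is needed only to make sense of the Sobolev features $\psi(y)=\kappa_y$.

\begin{theorem}[Consistency and Generalization Bounds]\label{thm:stat}
Under Assumption~\ref{asm}, let $\loss$ be smooth and let $k$ be a bounded continuous kernel on $\X$ with reproducing kernel Hilbert space $\F$.
\begin{enumerate}
\item[(a)] If $\X$ is compact, $k$ is universal and $\lambda=n^{-1/4}$, then $\E(\widehat f_n)\to\E^*$ almost surely.
\item[(b)] Let $(\hh,\psi,V)$ be the representation of $\loss$ in Theorem~\ref{thm:main} or, if $\M$ is Riemannian, the Sobolev representation just described. If the corresponding $g^*$ lies in $\hh\otimes\F$ and $\lambda=n^{-1/2}$, then for each $\tau>0$, with probability at least $1-8e^{-\tau}$,
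\[
\E(\widehat f_n)-\E^*\le\mathsf q\,\|V\|\,\tau^2\,n^{-1/4},
\]
where $\mathsf q$ is independent of $n$, $\tau$ and $\loss$.
\end{enumerate}
\end{theorem}

Theorems~4 and~5 of \cite{crr16} give these conclusions for any SELF loss on a compact metrizable space. The operator enters their bound only through the factor $\|V\|$ in the comparison inequality \cite[Thm.~2]{crr16}. Theorem~\ref{thm:stat} therefore follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:sobolev}, whose feature maps do not depend on the loss. Since $\|V\|\le\|V\|_\HS$, it contains Theorems~3 and~4 of \cite{rcmr18}.

\begin{remark}[An explicit constant]
For the features of Theorem~\ref{thm:main}, both quantities in part~(b) are concrete. The constant satisfies $\|V\|^2\le\sum_{i,j}\|D\loss_{ij}\|_{L^2(Q\times Q)}^2$. The $i$-th component of $g^*(x)$ is
\[
a\longmapsto\int_{U_i}\chi_i(y)\,\ind\{\varphi_i(y)\ge a\}\,d\rho(y|x),
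\]
with the inequality read coordinatewise. Thus $g^*\in\hh\otimes\F$ is a regularity condition, in $x$, on weighted conditional tail probabilities of the output.
\end{remark}

\section{Conclusions}

Smooth losses on compact subsets of manifolds are SELF because, in coordinates, they are integrals of their mixed derivatives over products of boxes. Curvature, completeness and geodesic convexity play no role in this fact, although geometry does decide whether a particular loss such as $\dist^2$ is smooth. The constant we obtain depends on the charts. We have not addressed the question, raised in \cite{rcmr18}, of bounding the constant in the learning rate by Riemannian invariants.

\appendix
\section*{Appendix}

Appendix~\ref{app:geodesic} treats the squared geodesic distance and Appendix~\ref{app:sobolev} treats prescribed features. The proof of Theorem~\ref{thm:main} depends on neither.

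\section{Proof of Theorem~\ref{thm:geodesic}}\label{app:geodesic}

We follow the cut locus argument of \cite[App.~B]{rcmr18}. It uses two classical facts about a complete connected Riemannian manifold.
\begin{enumerate}
\item[(i)] The cut locus $\Cut(y)$ is the closure of the set of points joined to $y$ by at least two minimizing geodesics \cite{bishop77,wolter79}.
\item[(ii)] The set $\{(y,z):z\notin\Cut(y)\}$ is open in $\M\times\M$, and $\dist^2$ is smooth on it \cite{sakai96,villani09}.
\end{enumerate}

\begin{proof}
Let $y\in W$. No point of $W$ is joined to $y$ by two minimizing geodesics. As $W$ is open, (i) gives $W\cap\Cut(y)=\emptyset$. By (ii), $\dist^2$ is smooth on the neighborhood $W\times W$ of $\Y\times\Y$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Proof of Proposition~\ref{prop:sobolev}}\label{app:sobolev}

We replace the indicators of boxes by truncated powers, as is customary for splines \cite{wahba90}.

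\begin{proof}
Keep $Q$, $U_i$, $\varphi_i$, $\chi_i$ and $h_{ij}$ from the proof of Theorem~\ref{thm:main}. With $x_+=\max(x,0)$, the function
\[
\beta(a,t)=\prod_{\ell=1}^d\frac{(a_\ell-t_\ell)_+^{\,r+1}}{(r+1)!}
\]
is of class $C^r$ on $\R^d\times\R^d$. Taylor's formula at $0$ with integral remainder, applied in each of the $2d$ variables, gives
\begin{equation}\label{eq:taylor}
h_{ij}(a,b)=\int_{Q\times Q}\beta(a,t)\,\beta(b,t')\,D^{r+2}h_{ij}(t,t')\,dt\,dt'.
\end{equation}
There are no boundary terms because $h_{ij}$ has compact support in $Q\times Q$.

For $t\in[0,1]^d$, let $e_{i,t}(y)=\chi_i(y)\,\beta(\varphi_i(y),t)$ on $U_i$, extended by zero to $\M$. This is a $C^r$ function supported in $\supp\chi_i$. It depends continuously on $t$ in the $C^r$ norm, because the derivatives of $\beta$ up to order $r$ are uniformly continuous on $[0,1]^{2d}$. By hypothesis, $t\mapsto e_{i,t}$ is then continuous into $\GG$. Hence
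\[
\bar h=\sum_{i,j}\int_{Q\times Q}D^{r+2}h_{ij}(t,t')\;e_{i,t}\otimes e_{j,t'}\;dt\,dt'
\]
is a finite sum of Riemann integrals of continuous, compactly supported functions with values in $\GG\otimes\GG$. Evaluation at $(y,z)$ is the inner product with $\kappa_y\otimes\kappa_z$, so it commutes with these integrals. For $y,z\in\Y$, Eq.~\eqref{eq:taylor} yields
\[
\bar h(y,z)=\sum_{i,j}\chi_i(y)^2\chi_j(z)^2\,h(y,z)=h(y,z).
\]
Finally, any $\bar h\in\GG\otimes\GG$ defines an operator $V$ by $\scal{f}{Vg}_\GG=\scal{\bar h}{f\otimes g}_{\GG\otimes\GG}$, and expansion in an orthonormal basis shows that $\|V\|_\HS=\|\bar h\|_{\GG\otimes\GG}$. Taking $f=\kappa_y$ and $g=\kappa_z$ proves the last claim.
\end{proof}

\end{document}
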